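\documentclass[prl,twocolumn,amssymb,amsmath]{revtex4}
\newcommand{\lk}{\leftrightarrow}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\st}[1]{\smallskip\noindent{\em #1.}}
\newcommand{\done}{\hfill$\Box$\smallskip}

\begin{document}
\title{Percolation of intractability in two-dimensional Boolean formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of optimizing random 2SAT formulas on the $L\times L$ triangular lattice is studied using percolation theory and graph embeddings. The clause density $\alpha_S$ at which contradictory components percolate is proved to be the exact limit of efficient optimization, in two senses. First, the smallest linear program that describes a typical formula for all clause weights has size $\Theta(L^2)$ below $\alpha_S$ and $2^{\Theta(L)}$ above it. This requires no complexity assumption. Second, below $\alpha_S$ every subformula of a typical formula can be optimized in time $O(L^2)$, while above $\alpha_S$ no polynomial-time algorithm withstands the adversarial deletion of $L^\epsilon$ clauses, unless $\mathrm{NP}=\mathrm{RP}$. The running time for unperturbed random instances above $\alpha_S$ is left open.
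\end{abstract}
\maketitle

Finding the ground state of a disordered material is often NP-hard, yet the samples drawn in a simulation can be far easier than the worst case. One reason is that a sample may fall apart into pieces that can be optimized separately. For a dilute magnet with arbitrary couplings and fields, these pieces are the clusters of ordinary percolation. For a Boolean formula they can be much smaller, since they are fixed by logic rather than by adjacency. It is then natural to ask whether some finer analysis of the formula keeps the problem easy after the logical pieces have merged.

Schwarz and Middleton \cite{SM} studied maximum satisfiability (MAXSAT) for random formulas on two-dimensional lattices, a problem equivalent to a spin glass in a field. They split each formula into contradictory strongly connected components (CSCs), and found numerically that these percolate on the triangular lattice at clause density $\alpha_S=1.8245(5)$. Their exact search took linear median time only up to $\alpha_G\approx1.3$, because of rare large components. They also conjectured that a better algorithm would typically take linear time even beyond $\alpha_S$.

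We determine how far these results can be improved by any method that, like the CSC decomposition, applies to all clause weights or to all subformulas. Linear time extends all the way to $\alpha_S$. At any larger density, a typical formula contains subformulas that simulate arbitrary 3SAT instances whose size is proportional to the side of the lattice. This gives a tight, unconditional lower bound for linear programs and conditional lower bounds for general algorithms. Along the way we prove that the transition is sharp, and that CSCs percolate as soon as implications do.

We know of no published lower bound for this ensemble. The closest precedent is the work of Browne {\em et al.} \cite{Browne}, who located a transition in the computational power of diluted cluster states by extracting a grid from an ordinary percolation cluster. Aboulker {\em et al.} \cite{Aboulker} showed that, for arbitrary pair interactions on a planar graph, the size of linear programs is governed by treewidth. That criterion would put the transition at the bond percolation threshold, $\alpha\approx1.04$. Contradictory components have been studied rigorously in mean field \cite{BBCKW,Dovgal}. On the lattice, two obstacles stand in the way of reaching $\alpha_S$. Paths of implications may reuse variables, so they need not act as wires. Also, crossing paths need not join and are not positively correlated, so the usual gluing arguments fail.

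We label the sites of the triangular lattice by $(x,y)\in\mathbb Z^2$, with neighbors differing by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Let $|v|$ be the lattice distance from $v$ to the origin, let $\Lambda_n$ be the hexagon $|v|\le n$, and let $\partial\Lambda_n$ be its boundary $|v|=n$. Each site holds a Boolean variable. Independently, each edge is empty with probability $1-p$ and otherwise carries one of the four clauses $(a\vee b)$ on its two variables, chosen uniformly. The clause density is $\alpha=3p$, with $0<\alpha<3$. This is the independent-edge form of the ensemble of Ref.~\cite{SM}, with nonoverlapping 2-clauses and no 1-clauses.

The restriction of a formula to a region consists of the clauses with both variables in it. We write $Z_L$ for the restriction to $[1,L]^2$, and $N=L^2$. A property is {\em typical} if its probability tends to 1 as the size diverges. Constants may depend on $\alpha$.

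A clause $(a\vee b)$ gives the implications $\bar a\to b$ and $\bar b\to a$. Every directed path of implications therefore has a contrapositive, running backwards through the negated literals. Sets of sites are {\em linked}, $U\lk V$, if a path leads from some literal on $U$ to some literal on $V$. This relation is symmetric but not transitive.

A CSC is a strongly connected component of the implication digraph that contains a literal and its negation. It is then closed under negation, so we regard it as a connected set of sites. Two sites linked to the same CSC are linked to each other. Since a path and its contrapositive run in opposite directions, we also have the {\em merging rule}: if a path starts and ends in CSCs of subformulas, then these CSCs and all sites of the path lie in one CSC of the whole formula. We define $\alpha_S$ as the infimum of the densities at which an infinite CSC exists with positive probability.

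We use two measures of difficulty. For the first, let $\mathcal P(Z)$ be the convex hull of the indicator vectors of the satisfiable sets of clauses of $Z$. Weighted MAXSAT is the maximization of a linear function over $\mathcal P(Z)$. The {\em extension complexity} $\xc(Z)$ is the least number of inequalities in a linear program, with auxiliary variables allowed, whose feasible set projects onto $\mathcal P(Z)$.

For the second, say that an algorithm {\em tolerates $D$ deletions in time $T$} if the following has probability at least $1/2$ over $Z_L$. For every formula obtained from $Z_L$ by deleting at most $D$ clauses, the algorithm solves unweighted MAXSAT, returning an optimal assignment, within $T$ steps. A randomized algorithm need only succeed with probability $1/2$ on each such formula. This is a semirandom model in the spirit of Ref.~\cite{semi}.

\st{Theorem 1} We have $1.04<\alpha_S<2.09$. For $\alpha<\alpha_S$, one algorithm solves MAXSAT for every subformula of $Z_L$ and all nonnegative weights in at most $W(Z_L)$ arithmetic steps, where $W=O(N)$ both typically and in the mean. Typically $\xc(Z_L)=\Theta(N)$.

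\st{Theorem 2} For $\alpha>\alpha_S$, typically $\xc(Z_L)=2^{\Theta(L)}$.

\st{Theorem 3} For $\alpha>\alpha_S$ there is a constant $C$ with the following property, for all large $m$. An algorithm that tolerates $Cm^2$ deletions in time $T$ at a size $L\ge Cm$ yields a randomized algorithm, with bounded one-sided error, that decides 3SAT with $m$ clauses in time $TL^{O(1)}$. Hence, for every $\epsilon>0$:

(a) Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm tolerates $L^\epsilon$ deletions in polynomial time.

(b) Suppose that there is no $\beta<1$ for which 3SAT with $m$ clauses has a randomized algorithm running in time $2^{O(m^\beta)}$. Then no algorithm tolerates $(\log L)^{2+\epsilon}$ deletions in polynomial time, and none tolerates arbitrarily many in time $2^{O(L^{1-\epsilon})}$.

\smallskip
The assumption in (b) is the weak form of the exponential time hypothesis studied in Ref.~\cite{SH}. We do not use the original hypothesis, for which a refutation has been announced.

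We begin with small subgraphs. A {\em chain} is a path $\ell_0\to\dots\to\ell_t$ on distinct variables. Once its interior variables are optimized, it costs one violated clause if $\ell_0$ is true and $\ell_t$ is false, and nothing otherwise. A {\em lasso} from $\ell_0$ is a chain together with one more clause $\ell_t\to\bar\ell_s$, where $s<t$. It is a forcing subgraph in the sense of Ref.~\cite{SM}: it cannot be satisfied if $\ell_0$ is true. Setting $\ell_1,\dots,\ell_t$ false satisfies all its clauses except possibly the first, so a lasso acts as the 1-clause $(\bar\ell_0)$.

A formula {\em simulates} a graph $G$ if it consists of a lasso from a literal $x_v$ for each vertex $v$, and a chain from $\bar x_u$ to $x_v$ for each edge $uv$. The $x_v$ must lie on distinct variables, and the pieces may share no other variables. Such a formula has the same minimum cost as
\begin{equation}
\bigwedge_v(\bar x_v)\wedge\bigwedge_{uv}(x_u\vee x_v).\label{vc}
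\end{equation}
A violated 2-clause in (\ref{vc}) can be repaired at the price of one 1-clause, so this cost is the size of a minimum vertex cover of $G$.

Linked sites need not be joined by a chain, and we need a substitute. Take a self-avoiding lattice path whose edges all carry clauses. An interior site is a {\em bend} if its two path clauses contain the same literal $\ell$ of that site. A {\em wire} is such a path together with a lasso from $\ell$ at each bend, where the lassos are disjoint and each meets the path only at its own bend. The stretches between bends are chains, so the bends of a wire behave as the vertices of a path in (\ref{vc}). The following lemma uses an argument in the style of Edmonds' blossoms \cite{Edmonds}.

\st{Lemma 1} If distinct sites $u$ and $v$ are linked in a finite formula, then it contains a wire from $u$ to $v$.

\st{Proof} Let $S$ be a set of sites containing $u$. Call a literal $\ell$ on $S$ {\em ready} if it is on $u$, or if the restriction to $S$ contains one of the following:

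(i) a wire from $u$ to the site of $\ell$ whose last clause contains $\ell$;

(ii) a wire from $u$ to that site whose last clause contains $\bar\ell$, and a lasso from $\bar\ell$ meeting the wire only there.

\noindent In every case, adding a chain that starts at $\ell$ and otherwise avoids $S$ produces a wire.

Choose $S$ maximal such that all its literals are ready. If $v\in S$ we are done. Otherwise take a shortest path $\ell_0\to\dots\to\ell_t$ from a literal on $S$ to one on $v$. It repeats no literal, and only $\ell_0$ is on $S$. If it is a chain we are done.

If not, let $j$ be the first index with $\ell_j=\bar\ell_s$ for some $s<j$. Then $s\ge1$. Add the sites of $\ell_1,\dots,\ell_{j-1}$ to $S$. Each of these $\ell_i$ is ready by the chain $\ell_0\to\dots\to\ell_i$. For $s<i<j$, the literal $\bar\ell_i$ is ready by the chain
\[
\ell_0\to\dots\to\ell_s\to\bar\ell_{j-1}\to\dots\to\bar\ell_i .
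\]
For $1\le i\le s$ it is ready by (ii), as $\ell_i\to\dots\to\ell_j$ is a lasso. This contradicts maximality.\done

We turn to percolation. Let $\theta_n(p)=P_p(0\lk\partial\Lambda_n)$, let $\theta=\lim\theta_n$, and let $p_c=\inf\{p:\theta(p)>0\}$. We will show that $\alpha_S=3p_c$.

The bond threshold of the lattice is $2\sin(\pi/18)$ \cite{Wierman}, and $p_c$ is at least this large. For an upper bound we use the trimming of Refs.~\cite{BBCKW,SM}. Explore the consequences of one literal, keeping only the first literal reached at each site. Each edge tested toward a new site succeeds independently with probability $p/2$, so $p_c\le4\sin(\pi/18)$. These two bounds give the numbers in Theorem 1.

Call an event {\em increasing} if it is preserved when an empty edge is given a clause. Let $I_e(A)$ be the probability that the states of the edges other than $e$ leave $A$ undecided. If $A$ is increasing and is left undecided, then it fails when $e$ is empty and holds for at least one of the four clauses. For increasing events depending on finitely many edges, differentiation therefore gives
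\begin{equation}
\sum_eI_e(A)\le4\,\frac{d}{dp}P_p(A).\label{russo}
\end{equation}

Below $p_c$ we follow Duminil-Copin, Raoufi and Tassion \cite{DRT}. If an algorithm determines $A$ and inspects edge $e$ with probability $\rho_e$, then $P(A)[1-P(A)]\le\sum_e\rho_eI_e(A)$ \cite{OSSS}. For $1\le j\le n$, explore inside $\Lambda_n$ all consequences of all literals on $\partial\Lambda_j$. This determines whether $0\lk\partial\Lambda_n$. Indeed, such a path meets $\partial\Lambda_j$, and we uncover both its later part and the contrapositive of its earlier part.

An edge is inspected only if one of its ends $u$ is linked to $\partial\Lambda_j$, which has probability at most $\theta_{||u|-j|}$. Summing over $j$ and using (\ref{russo}),
\[
n\theta_n(1-\theta_n)\le16\,\theta_n'\sum_{j=0}^{n-1}\theta_j .
\]
Since $1-\theta_n\ge(1-p)^6$, a constant multiple $f_n$ of $\theta_n$ obeys $f_n'\ge nf_n/\sum_{j<n}f_j$ on $[0,0.9]$. By Lemma 3.1 of Ref.~\cite{DRT}, a bounded convergent sequence of increasing functions with this property decays exponentially below some point and has a positive limit above it. That point must be $p_c$.

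Fix $p<p_c$ and tile the plane with $n\times n$ blocks. Call a block bad if one of its sites $u$ is linked to $u+\partial\Lambda_n$. This has probability at most $n^2\theta_n$, which tends to 0. A CSC with $s>|\Lambda_n|$ sites meets a connected set of at least $s/n^2$ blocks, all of them bad. There are $e^{O(j)}$ connected sets of $j$ blocks containing a given block, and each includes at least $j/25$ blocks with independent states. For a large fixed $n$ it follows that the size $s_u$ of the CSC containing $u$ in the infinite formula has an exponential tail. Here $s_u=0$ if there is no such CSC. In particular, $\alpha_S\ge3p_c$.

This tail gives the bounds of Theorem 1 for $p<p_c$. A finite formula is satisfiable exactly when it has no CSC, and its CSCs or a satisfying assignment can be found in linear time \cite{APT}. So a set of clauses is satisfiable if its part inside each CSC is. As in Ref.~\cite{SM}, we optimize each CSC separately. We then discard the violated clauses and satisfy the rest.

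A planar instance on $s$ sites can be optimized in $2^{O(\sqrt s)}$ steps using separators \cite{LT}. Every CSC of a subformula lies inside one of the infinite formula, so the total cost is at most a constant times
\begin{equation}
\sum_{u\in[1,L]^2}2^{c_1\sqrt{s_u}}\label{work}
\end{equation}
for some constant $c_1$. Each term has the same finite mean. The sum is thus $O(N)$ in the mean and, by the ergodic theorem, typically.

Likewise, $\mathcal P(Z_L)$ is the product of a cube and the polytopes of the CSCs. For a planar graph on $s$ sites, the convex hull of the 0/1 vectors $(x_u,x_ux_v)$, indexed by sites and edges, has extension complexity $2^{O(\sqrt s)}$. This follows from Theorem 1 of Ref.~\cite{Aboulker}, as the treewidth is $O(\sqrt s)$. The vector $\xi$ of satisfied clauses is an affine function of these coordinates, and $\mathcal P$ consists of the vectors $\xi'$ with $0\le\xi'\le\xi$ for some point of the hull. So (\ref{work}) also bounds $\xc(Z_L)$, while the dimension of $\mathcal P(Z_L)$ gives the lower bound $\Omega(N)$. The same construction with $s=N$ gives the upper bound in Theorem 2.

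Above $p_c$ we must glue paths together. The four clauses on an edge exclude one another, so increasing events need not be positively correlated. Following Muirhead, Rivera and Vanneuville \cite{MRV}, we instead raise $p$ slightly until each event is nearly certain. The next lemma does this for any increasing event, at the price of a bounded shift. The use of translates to spread out influences is borrowed from Ref.~\cite{shift}. Let $\tau$ be translation by $(1,0)$.

\st{Lemma 2} Given $0<p<q<1$ and $0<\delta<1/2$, there is an integer $K\ge1$ such that every increasing event $A$ depending on finitely many edges, with $P_p(A)\ge\delta$, satisfies
\[
P_q(A\cup\tau A\cup\dots\cup\tau^KA)\ge1-\delta .
\]

\st{Proof} Write $A_i=A\cup\dots\cup\tau^iA$. If the claim fails, then $\delta\le P_r(A_i)\le1-\delta$ for all $r\in[p,q]$ and $i\le K$. Fix an integer $j$, and choose $r\in[p,q]$ and $0\le i<K$ uniformly. By (\ref{russo}), the mean of $\sum_eI_e(A_i)$ is at most $4/(q-p)$. By telescoping, the mean of $P_r(A_{i+j}\setminus A_i)$ is at most $j/K$. So for some $r$ and $i$,
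\[
\sum_eI_e(A_i)\le B=\frac{12}{q-p},\quad P_r(A_{i+j}\setminus A_i)\le\frac{3j}K .
\]

Every event in a finite power of a probability space obeys $\sum_eI_e\ge cP(1-P)\log(1/\max_eI_e)$, where $P$ is its probability and $c>0$ is absolute \cite{BKKKL}. Hence some edge $e$ has $I_e(A_i)\ge\eta$, where $\eta>0$ depends only on $B$ and $\delta$.

For $0\le l\le j$, the events $A_i$ and $\tau^lA_i$ are equally likely subsets of $A_{i+j}$. They therefore differ on a set of probability at most $6j/K$. Every state of an edge has probability at least $\kappa=\min(p/4,1-q)$, so their influences at any edge differ by at most $6j/(\kappa K)$. Thus
\[
I_{\tau^le}(A_i)\ge\eta-6j/(\kappa K),\qquad 0\le l\le j .
\]
For $j>2B/\eta$ and $K\ge12j/(\kappa\eta)$ these influences add up to more than $B$, a contradiction.\done

It is essential that $K$ does not depend on the size of the region on which $A$ lives. We first use this to link prescribed sites. The choice of scales is adapted from Ref.~\cite{DST}.

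\st{Lemma 3} For $p>p_c$ there are $\delta>0$ and sites $v$, with $|v|$ arbitrarily large, such that $P_p(0\lk v\text{ in }\Lambda_{5|v|})\ge\delta$.

\st{Proof} Fix $p_0\in(p_c,p)$ and put $\delta_0=\theta(p_0)/72$. Let $n$ run over powers of two. For a subset $J$ of the top side $y=n$ of $\Lambda_n$, let $\pi_n(J)=P_{p_0}(0\lk J\text{ in }\Lambda_n)$. By rotation symmetry, the whole side has $\pi_n\ge12\delta_0$. Let $w(n)$ be the least number of sites in an interval with $\pi_n\ge\delta_0$. If $w$ is bounded along a subsequence, the lemma follows by choosing the best site in each such interval.

Otherwise $w(n)\to\infty$. As $w(n)\le n+1$, there are infinitely many $n$ with $w(2n)\le3w(n)$. Take one with $w=w(n)>\max(K,5)$, where $K$ is given by Lemma 2 for $p_0,p,\delta_0$.

The sites of the top side within distance $4w$ of its midpoint are covered by ten intervals of fewer than $w$ sites each. Together they have $\pi_n\le10\delta_0$. By reflection symmetry, the parts of the side to their left and to their right each have $\pi_n\ge\delta_0$.

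Choose an interval $J$ of at most $3w$ sites with $\pi_{2n}(J)\ge\delta_0$. Choose $z$ in the row $y=n$ so that the top side of $z+\Lambda_n$ is centered at the left end of $J$. Then $|z|\le3n/2$. Apply Lemma 2 to the link from $0$ to $J$, and to the two links from $z$ to the outer parts of the top side of $z+\Lambda_n$. Put $Q=\{(0,0),\dots,(K,0)\}$. With $P_p$-probability at least $1/2$, we obtain a path $\gamma_0$ from $Q$ and paths $\gamma_\pm$ from $z+Q$, all lying in $y\le2n$ and ending on the row $y=2n$. Since $K<w$, the end of $\gamma_0$ lies strictly between the ends of $\gamma_-$ and $\gamma_+$.

The set $\gamma_-\cup(z+Q)\cup\gamma_+$ is connected and lies in the strip $0\le y\le2n$. The final part of $\gamma_0$ crosses this strip. By planarity, $\gamma_0$ shares a site with this set.

Choose the three paths using only the edges in $y\le2n$. With conditional probability $(p/4)^6$, the triangles just above the ends of $\gamma_\pm$ carry lassos from the last literals of these paths. In that case both literals of every site of $\gamma_\pm$ imply a literal on $z+Q$. One does so by the contrapositive path. The other runs forward, around the lasso, and back along the contrapositive. So $Q\lk z+Q$, whichever literal $\gamma_0$ uses at the shared site.

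All of this takes place in $\Lambda_{4n}$. Hence some fixed $u\in Q$ and $u'\in z+Q$ are linked in $\Lambda_{4n}$ with probability at least $(p/4)^6/[2(K+1)^2]$. Take $v=u'-u$, and note that $|v|\ge n\ge|u|$.\done

We next turn links into CSCs. We use the following {\em rewriting bound}. If every configuration in $A$ can be changed into one in $A'$ by rewriting edges in a fixed set of size $f$, then $P_p(A')\ge\min(p/4,1-p)^fP_p(A)$.

Let $E_k$ be the event that one CSC of the restriction to $[-4k,4k]^2$ contains the sites of lattice paths crossing both $[-2k,2k]\times[-k,k]$ and $[-k,k]\times[-2k,2k]$ lengthwise.

\st{Lemma 4} For $p>p_c$, $\sup_kP_p(E_k)=1$.

\st{Proof} Fix $p_c<p_1<p_2<p$. Take a large $v$ from Lemma 3 at $p_1$, and let $k=7|v|$. The six rotations of $v$ generate a coarse triangular lattice. Keep those of its triangles that meet the segment from $(-3k,0)$ to $(3k,0)$ or the segment from $(0,-3k)$ to $(0,3k)$. Their number is bounded independently of $v$. By Lemma 2 and a union bound there is a $K$, independent of $v$, such that with $P_{p_2}$-probability at least $1/2$,
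\[
u+\Lambda_K\lk u'+\Lambda_K\quad\text{in }u+\Lambda_{5|v|+K}
\]
for every side $uu'$ of these triangles.

Rewrite each hexagon $u+\Lambda_K$ so that its restriction is a single CSC. To do so, place two triangular lassos at its center, one from each literal. Then add the other sites one at a time, joining each to two earlier neighbors by a two-step chain. The linking paths survive, because any step inside a hexagon can be rerouted within it. By the merging rule, the hexagons and paths now lie in one CSC.

Put $d=6|v|+K$, and restrict the formula to the sites within distance $d$ of the two segments. Let $A$ be the increasing event that one of its CSCs contains, for each segment, a lattice path that stays within $d$ of that segment and comes within $|v|$ of both its ends. By the rewriting bound, $P_{p_2}(A)$ is bounded below independently of $v$. Given $\epsilon>0$, Lemma 2 provides a $K'$, independent of $v$, such that some $\tau^iA$ with $0\le i\le K'$ occurs with $P_p$-probability at least $1-\epsilon$. For $|v|>2K+K'$, each of these translates implies $E_k$.\done

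We now use a standard fact. Suppose a site process on the square lattice has bounded range of dependence and density close enough to 1, in terms of that range. Then it dominates independent site percolation of density $0.99$ \cite{LSS}. Consequently every wedge of positive angle almost surely contains an infinite open path, and a rectangle of fixed shape and side $n$ typically has $\Omega(n)$ disjoint open crossings in each direction \cite{Kesten}.

Declare $u\in\mathbb Z^2$ {\em open} if the translate of $E_k$ by $ku$ occurs. By Lemma 4, the fact applies for a suitable $k$. If two square-lattice neighbors are open, a horizontal crossing of one meets a vertical crossing of the other. An open path therefore yields a single CSC, using only clauses in the boxes $ku+[-4k,4k]^2$ along it. In particular there is an infinite CSC. This proves that $\alpha_S=3p_c$ and completes Theorem 1.

We can now embed hard problems. An {\em even subdivision} of a graph is obtained by inserting an even number of new vertices into each edge.

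\st{Proposition} For $\alpha>\alpha_S$ there is a $c>0$ such that $Z_L$ typically has the following property. For every graph $H$ of maximum degree at most three, given as a minor of the square grid of side $\lfloor cL\rfloor$, one can find in polynomial time a subformula of $Z_L$ that simulates an even subdivision of $H$.

\st{Proof} We first fix a finite pattern of clauses, the {\em hub}. It has a central literal $X$, a lasso from $X$, and four arms. Each arm is a chain
\[
\bar X\to\dots\to a\to b\to\dots\to Y,
\]
whose last site is a {\em port}. Each arm also has a lasso from $Y$ and a {\em bypass} for the step $a\to b$. The bypass consists of a new literal $g$, the clauses $(\bar a\vee g)$ and $(g\vee b)$, and a lasso from $g$. Using it in place of $a\to b$ adds exactly one bend.

For a large fixed $r$, lay out the hub with its arms along the axes, its ports at $(\pm r,0)$ and $(0,\pm r)$, and all its other sites in $(-r,r)^2$. Attach to the port $(r,0)$ the wedge
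\[
|y|\le(x-r)/10,\qquad x\le8M .
\]
Call the port {\em live} if, in the restriction to this wedge, it is linked to a CSC that has sites with $x\le3M$ and sites with $x\ge7M$. Treat the other ports in the same way, using the lattice symmetries $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$.

Fix $p_1\in(p_c,p)$. We claim that at $p_1$ a port is live with probability bounded below as $M\to\infty$. With positive probability, an infinite open path whose boxes lie in the untruncated wedge starts from some fixed box. Stop it when the center of a box first reaches $x\ge7M$. For large $M$ this gives a CSC of the required extent inside the truncated wedge.

Fix a finite connected subset of the wedge that contains the port and the first box. Within it, rewrite a shortest lattice path from the port to the CSC as a chain. No clause inside the CSC changes, so the port becomes live. The rewriting bound proves the claim.

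The hub and the four wedges use disjoint sets of edges. So the increasing event that the hub is present with four live ports also has probability bounded below. Given $\epsilon>0$, Lemma 2 provides a $K$, independent of $M$, such that at $p$ some translate of this event by at most $K$ occurs with probability at least $1-\epsilon$.

Call the rectangle $[4M,6M]\times[-3M,3M]$ a {\em gate}. It is {\em spanned} if its restriction has a CSC with sites in both $y\le-2M$ and $y\ge2M$. Open crossings show that this has probability tending to 1 as $M\to\infty$. Define three more gates by the same symmetries.

Call $u\in\mathbb Z^2$ {\em good} if, with the origin moved to $10Mu$, such a translated hub with four live ports is present and all four gates are spanned. Choose one hub for each good site. The range of dependence of this process is bounded independently of $M$. We fix $\epsilon$ small and then $M\ge10(K+r)$ large, so that the standard fact above applies to good sites.

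To each pair of adjacent good sites assign the region formed by their two facing wedges and the gate between them. The wedges of one hub are disjoint, and every wedge stays within $0.9M$ of its coarse grid line and ends at least $1.9M$ short of the next coarse site. It follows that different regions are disjoint, and that each meets the hubs only in its own two ports.

By planarity, the CSC spanning the gate meets the CSCs of both wedges. The two ports are therefore linked within their region, and Lemma 1 gives a wire between them there. As $M$ is a constant, all these objects can be found by inspecting windows of bounded size.

Typically, the good sites determined by $Z_L$ contain $n=\Omega(L)$ disjoint crossings of a square in each direction. The unions of one horizontal and one vertical crossing are connected and meet pairwise, and fewer than $n$ sites cannot meet them all. The graph of good sites thus has treewidth at least $n-1$. A planar graph has a grid minor of side proportional to its treewidth, which can be found in polynomial time \cite{grid}. For small $c$ the graph of good sites therefore has $H$ as a minor. Since $H$ has maximum degree at most three, it contains a subdivision of $H$.

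For each edge of $H$, concatenate the arms and wires along the corresponding route. Include the lasso from $X$ at every hub used. At a port, the last clause of the arm contains $Y$, and we include the lasso from $Y$ exactly when the adjoining wire clause also contains $Y$. Each route is then a wire between two centers, with end clauses containing their literals $X$. The intermediate centers are among its bends.

If the number of bends on a route is odd, use the bypass in its first arm. The resulting subformula simulates $H$ with one new vertex at each bend, which is an even subdivision.\done

It remains to choose $H$. We use standard planar constructions \cite{Lichtenstein}, arranged on a grid as in Ref.~\cite{Aboulker}. Consider an $O(m)\times O(m)$ array of cells of bounded size. Each cell contains clauses with at most three literals and shares variables only with adjacent cells. Lichtenstein's crossover formula removes the crossings within each cell, using auxiliary variables, without changing the allowed values of the original variables.

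Now replace each variable by an even cycle, whose two alternating vertex sets represent its truth values. Replace each clause by a clique with one vertex per literal. Join each clique vertex, in the planar order, to a private cycle vertex in the alternating set that makes its literal false. The resulting graph $H$ is planar and has maximum degree at most three. Being made of bounded cells, it is a minor of a grid of side $O(m)$.

Let $h$ be the number of cliques plus half the total length of the cycles. An independent set of $H$ has at most $h$ vertices. The assignments represented by those with exactly $h$ vertices are precisely the satisfying ones.

To prove Theorem 2, let row $i$ and column $i$ of the array both carry a bit $x_i$, tied together on the diagonal. Let cell $(i,j)$ compute $x_i\wedge x_j$. For some $m=\Omega(L)$, the Proposition gives a subformula $F$ that simulates an even subdivision $H'$ of the resulting graph $H$. Extension complexity cannot increase when we pass to a face or a projection, and we do so three times.

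First, in $\mathcal P(Z_L)$, set the coordinates of the clauses outside $F$ to 0. Set those of the clauses in $F$ to 1, except for the first clause of each lasso. A complete lasso forces its literal to be false, while an incomplete one leaves it free. The chains forbid two adjacent literals from both being false. This face is therefore the convex hull of the independent sets of $H'$.

Second, group the vertices inserted in each edge into consecutive pairs, and require exactly one vertex from each pair. This is possible precisely when the two ends of the edge are not both chosen. So this face projects onto the convex hull of the independent sets of $H$.

Third, require $h$ vertices. This face projects onto the convex hull of the matrices $(x_ix_j)$ with $x\in\{0,1\}^m$. That polytope has extension complexity at least $(3/2)^m$ \cite{COR}, which proves Theorem 2.

To prove Theorem 3, let $\phi$ be a 3SAT formula with $m$ clauses. Use one row for each variable, carrying its value. Use one column for each clause, carrying a bit that records whether the clause is satisfied by the rows passed so far. Require this bit to start false and end true. Then $\phi$ is satisfiable exactly when $H$ has a vertex cover of size $|H|-h$, where $|H|$ counts vertices.

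Inserting two vertices in an edge raises the minimum cover by one. By (\ref{vc}), $\phi$ is therefore satisfiable exactly when a formula $F$ simulating $H'$ has an assignment violating at most
\begin{equation}
|H|-h+(|H'|-|H|)/2\label{target}
\end{equation}
clauses.

Sample $Z_L$ and look for $F$ in a corner of side $\lambda m$, where $\lambda$ is a large constant. By the Proposition, this succeeds with probability at least $3/4$ for large $m$. Delete all other clauses that touch the corner. There are at most $Cm^2$ of them, with $C=6\lambda^2$. Now $F$ shares no variable with the rest of the formula, so any optimal assignment is optimal for $F$.

Run the given algorithm for $T$ steps, and accept if its output meets the bound (\ref{target}) on $F$. An unsatisfiable $\phi$ is never accepted. With probability at least $1/4$, the sample both contains $F$ and is one on which the algorithm works. A satisfiable $\phi$ is thus accepted with probability at least $1/8$, which repetition amplifies.

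We need not assume that $p$ is computable. Since the error is one-sided, we may try every multiple of $L^{-3}$ in place of $p$. One of these gives the law of $Z_L$ to within $O(1/L)$ in total variation.

For part (a), take $L$ to be a large power of $m$. For the first claim in (b), take $\log L$ to be a large multiple of $m^{2/(2+\epsilon)}$. For the second, take $L=\lceil Cm\rceil$. This proves Theorem 3.

In summary, the percolation of unsatisfiability on the triangular lattice is a sharp transition in the complexity of a typical formula. Below it, rare regions cost only a constant factor once separators are used. Above it, the formula contains a programmable grid of macroscopic size, and any linear program that describes it for all weights is exponentially large in $L$. We have not treated the point $\alpha=\alpha_S$. Nor do our bounds refute the conjecture of Ref.~\cite{SM}, which concerns unperturbed random instances. They do show that, unless $\mathrm{NP}=\mathrm{RP}$, an algorithm confirming that conjecture above $\alpha_S$ can be defeated by removing a vanishing fraction of the clauses.

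\end{document}
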